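# A counting proof of finite convergence of a concave minimization algorithm for the absolute value equation

Claude

*Autonomous unpublished manuscript*

**Abstract** Zamani and Hladík proved that their concave minimization algorithm solves the absolute value equation $Ax-b=|x|$ in finitely many steps, provided that the feasible polyhedron is nonempty and the generalized Jacobian of $Ax-|x|$ is nonsingular at its vertices. We give a short proof of this theorem that uses only the pigeonhole principle and basic facts about polyhedra. The same argument shows that a local minimizer of the concave program solves the equation whenever the generalized Jacobian is nonsingular at that point.

**Keywords** Absolute value equation · Concave minimization · Finite convergence · Pigeonhole principle

## 1 Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation asks for $x\in\mathbb R^n$ with

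$$Ax-b=|x|. \tag{AVE}$$

Deciding its solvability is NP-hard; see the survey [2]. Write $r(x)=Ax-b-|x|$ for the residual. Mangasarian [3] approached (AVE) through the concave program

$$\min\ f(x):=e^Tr(x)\quad\text{s.t.}\quad x\in S, \tag{1}$$

where

$$S:=\{x: r(x)\ge0\}=\{x:(A-I)x\ge b,\ (A+I)x\ge b\}.$$

On $S$ we have $f\ge0$, and $f(x)=0$ holds exactly at the solutions of (AVE).

Mangasarian's successive linearization method can stall at a vertex of $S$ that is not a solution. Zamani and Hladík [11] added a search among the adjacent vertices. Their main result [11, Theorem 2] is that the resulting algorithm reaches a solution in finitely many steps if the generalized Jacobian of $\phi(x)=Ax-|x|$ is nonsingular at every vertex of $S$, which is tacitly assumed nonempty.

Their proof rests on Clarke's inverse function theorem for Lipschitz maps [1]. For the companion result on regular interval matrices [11, Theorem 1], they also use a nonsmooth mean value theorem, Palais' global inversion theorem and the known criterion for unique solvability. We are not aware of another published proof of the convergence theorem. One could replace the inversion theorems by the existence theorem for P-matrix linear complementarity problems [6], or by the finiteness of Rohn's sign accord algorithm [5], but this would leave the difficulty inside a citation. A recent result of a similar kind [10] concerns a least squares merit function rather than (1).

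The proof below quotes none of these results. A single count of sign vectors gives a segment along which the residual is multiplied by $1-t$. Both local optimality and finite convergence follow from this identity.

The ingredients have precedents. The map in Lemma 1 is a version of the outmap of the cube orientation that Stickney and Watson [8] attached to a P-matrix complementarity problem. The idea that such an outmap is injective, and hence bijective, is due to Szabó and Welzl [9]. Building a singular matrix from two candidate solutions is a familiar device in Rohn's work [5]. The direction of our segment is Pang's Newton direction for B-differentiable equations [4], and the affine majorants of $f$ are those of [3]. Our contribution is to apply the count directly to the orthants containing a given point, with no nondegeneracy assumption, and to derive the convergence theorem from it.

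Section 2 contains the count and its consequences for problem (1). Section 3 proves convergence of the algorithm.

**Notation** We write $e$ for the all-ones vector and $D_s$ for the diagonal matrix with diagonal $s$. Absolute values, inequalities and the sign function, with $\operatorname{sign}(0)=0$, act entrywise. The orthants containing $x$ are indexed by

$$\Sigma(x)=\{s\in\{\pm1\}^n: D_sx\ge0\}.$$

The map $\phi$ is differentiable precisely in the interiors of the orthants, where its Jacobians are the matrices $A-D_s$. Its generalized Jacobian is therefore the convex hull of $\{A-D_s:s\in\Sigma(x)\}$, that is,

$$\partial\phi(x)=\{A-D_\delta:\ \delta\in[-1,1]^n,\ \ \delta_i=\operatorname{sign}(x_i)\text{ whenever }x_i\ne0\}. \tag{2}$$

We call $\partial\phi(x)$ *nonsingular* if all its members are nonsingular. The interval matrix $[A-I,A+I]$ equals $\partial\phi(0)$, and it is called *regular* when this set is nonsingular.

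For $s\in[-1,1]^n$ put $\ell_s(z)=e^T\big((A-D_s)z-b\big)$. Since $s_iz_i\le|z_i|$,

$$f(z)\le \ell_s(z)\ \text{ for all } z,\qquad\text{with equality if } D_sz=|z|. \tag{3}$$

We use two textbook facts about a nonempty polyhedron that contains no line [7, Chapter 8]. Both hold in the presence of degenerate vertices.

* **(P1)** It has finitely many vertices, and an affine function that is bounded below on it attains its minimum at a vertex.
* **(P2)** If $x$ is a vertex and $z$ is any point of it, then $z-x$ is a nonnegative combination of the directions of the edges, bounded or unbounded, that leave $x$.

The polyhedron $S$ contains no line, because $(A-I)d=(A+I)d=0$ forces $d=0$.

## 2 Concave minimization

We begin with the count, which is the only place where nonsingularity is used.

**Lemma 1** *Let $x\in\mathbb R^n$ and let $\partial\phi(x)$ be nonsingular. Then there are $s\in\Sigma(x)$ and $y\in\mathbb R^n$ such that*

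$$(A-D_s)y=b\qquad\text{and}\qquad s_iy_i\ge0\ \text{ whenever } x_i=0 .$$

*Proof* Let $Z=\{i:x_i=0\}$. For $s\in\Sigma(x)$ put $y=(A-D_s)^{-1}b$, and define $\tau(s)\in\{\pm1\}^Z$ by

$$\tau(s)_i=\begin{cases}s_i&\text{if } y_i\ge0,\\ -s_i&\text{if } y_i<0.\end{cases}$$

It suffices to find $s$ with $\tau(s)=e$. Both $\Sigma(x)$ and $\{\pm1\}^Z$ have $2^{|Z|}$ elements, so it is enough to show that $\tau$ is injective.

Suppose that $\tau(s)=\tau(s')$ with $s\ne s'$, and let $y,y'$ be the corresponding vectors. If $s_i=s_i'$, put $\delta_i=s_i$. If $s_i=-s_i'$, then $i\in Z$, and $\tau(s)_i=\tau(s')_i$ says that exactly one of $y_i,y_i'$ is negative. In this case $y_i\ne y_i'$ and

$$\delta_i:=s_i\,\frac{y_i+y_i'}{y_i-y_i'}\in[-1,1].$$

In both cases $s_iy_i-s_i'y_i'=\delta_i(y_i-y_i')$. Subtracting the equations for $y$ and $y'$ gives

$$(A-D_\delta)(y-y')=0 .$$

The second case occurs for some $i$, so $y\ne y'$. Hence $A-D_\delta$ is singular. But it belongs to $\partial\phi(x)$ by (2), a contradiction. □

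**Theorem 1** *Let $x\in S$ and let $\partial\phi(x)$ be nonsingular. Take $s,y$ from Lemma 1 and put $x_t=(1-t)x+ty$. For all sufficiently small $t\ge0$,*

$$x_t\in S\qquad\text{and}\qquad f(x_t)=\ell_s(x_t)=(1-t)f(x). \tag{4}$$

*In particular, if $x$ is a local minimizer of (1), then it solves (AVE) and is a global minimizer.*

*Proof* If $x_i\ne0$, then $s_ix_i>0$, so $s_i(x_t)_i>0$ for small $t$. If $x_i=0$, then $s_i(x_t)_i=ts_iy_i\ge0$. Thus $|x_t|=D_sx_t$ for small $t\in[0,1]$. Using $(A-D_s)y=b$, we get

$$r(x_t)=(A-D_s)x_t-b=(1-t)\,r(x)\ge0 .$$

This gives (4). At a local minimizer, (4) forces $f(x)=0$. □

The last assertion contains [11, Corollary 1]. The regular case [11, Theorem 1] follows at once.

**Corollary 1** *If $[A-I,A+I]$ is regular, then (AVE) has a solution, and every local minimizer of (1) solves (AVE).*

*Proof* Lemma 1 with $x=0$ gives $(A-D_s)y=b$ with $D_sy=|y|$, so $y$ is a solution. By (2), $\partial\phi(x)\subseteq\partial\phi(0)$ for every $x$, so Theorem 1 applies at every point of $S$. □

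To pass from the segment in Theorem 1 to an edge of $S$, we follow the affine function $\ell_s$ instead of $f$. The next statement contains [11, Propositions 1 and 2].

**Proposition 1** *Let $x$ be a vertex of $S$ such that $\partial\phi(x)$ is nonsingular and $f(x)>0$. Then $x$ has an adjacent vertex $v$ with $f(v)<f(x)$. Moreover, the directional derivative $f'(x;v-x)$ is negative.*

*Proof* By (4), $\ell_s(x)=f(x)$, and $S$ contains a point at which $\ell_s$ is smaller. By (P2), $\ell_s$ decreases strictly along some edge leaving $x$. Since $\ell_s\ge f\ge0$ on $S$, this edge is bounded, so it ends at an adjacent vertex $v$. For $0<t\le1$, (3) yields

$$f\big(x+t(v-x)\big)-f(x)\le t\big(\ell_s(v)-\ell_s(x)\big)<0,$$

which gives both assertions. □

## 3 Finite convergence of the algorithm

We restate Algorithm 3 of [11] in our notation.

> **Algorithm 1** (Zamani and Hladík)
>
> Choose any $x^0\in\mathbb R^n$, and let $x^1$ be a vertex minimizing $\ell_{\operatorname{sign}(x^0)}$ over $S$. For $k=1,2,\dots$ do the following.
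>
> 1. Put $\sigma=\operatorname{sign}(x^k)$ and find a vertex $z$ minimizing $\ell_\sigma$ over $S$.
> 2. If $\ell_\sigma(z)<\ell_\sigma(x^k)$, put $x^{k+1}=z$.
> 3. Otherwise, if $f(x^k)=0$, stop and return $x^k$.
> 4. Otherwise, examine the vertices adjacent to $x^k$. If one of them has a smaller value of $f$ than $x^k$, let $x^{k+1}$ be one with the least value. If none has, stop and return $x^k$.

The listing in [11] does not specify the point whose neighbours are examined; we take it to be the current vertex. That listing also runs the tests at $x^0$, where adjacency is defined only if $x^0$ is a vertex. This case is covered too, since the proof below uses nothing about $x^1$ except that it is a vertex.

**Theorem 2** *Let $S\ne\emptyset$, and let $\partial\phi(x)$ be nonsingular at every vertex $x$ of $S$. Then, for every starting point and every way of breaking ties, Algorithm 1 stops after finitely many iterations and returns a solution of (AVE).*

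*Proof* By (3), every $\ell_\sigma$ is nonnegative on $S$. By (P1), each linear program in the algorithm therefore has a vertex solution. A move in Step 2 satisfies, again by (3),

$$f(x^{k+1})\le\ell_\sigma(x^{k+1})<\ell_\sigma(x^k)=f(x^k).$$

A move in Step 4 decreases $f$ strictly by construction. Hence no vertex is visited twice, and the algorithm stops. Proposition 1 excludes a stop in Step 4. So the algorithm stops in Step 3, at a point of $S$ where $f=0$. □

The condition $S\ne\emptyset$ is implicit in [11], since without it the first linear program is infeasible and (AVE) has no solution. If $[A-I,A+I]$ is regular, both hypotheses of Theorem 2 hold for every $b$, by Corollary 1 and (2).

We close by tracing the proof on the instance that [11] uses to show that linearization alone can stall.

**Example 1** Take

$$A=\begin{pmatrix}3&1\\6&5\end{pmatrix},\qquad b=\begin{pmatrix}3\\10\end{pmatrix},\qquad x=\begin{pmatrix}5/3\\0\end{pmatrix}.$$

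Here $r(x)=(1/3,0)^T$ and $Z=\{2\}$. The matrices in $\partial\phi(x)$ have determinant $4-2\delta_2>0$. The sign vector $(1,-1)^T$ gives $y=(4/3,1/3)^T$ and $\tau=-1$. By injectivity, the other sign vector $s=(1,1)^T$ must have $\tau=1$, and indeed it gives $y=(1,1)^T$.

Along $y-x$, the function $\ell_s$ has slope $-1/3$. The linearization $\ell_{\operatorname{sign}(x)}$ used in Step 1 has slope $2/3$, so it misses this descent direction. Step 4 finds it, because $y$ is a vertex adjacent to $x$ with $f(y)=0$.
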